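# The Price of Local Calibration in the Feature-based Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that orders from a predicted demand quantile can correct the prediction with residuals observed in similar contexts. Such local calibration is accurate when the bias of the model varies slowly. We ask how much it can raise the newsvendor cost otherwise, and whether any method can offer the same accuracy without that risk. Pooling the data in a ball multiplies the cost by at most the strict kissing number of the feature space plus one, and this is sharp. We then consider all methods that have the same accuracy guarantee, with the variation of the bias measured over a radius stretched by a factor $\lambda$. For a fixed radius and large pools, we determine the best possible worst-case cost ratio exactly, for every $\lambda>1$ and every norm. In Euclidean space it is exponential in the dimension for $\lambda<\sqrt2$, linear at $\sqrt2$, bounded beyond $\sqrt2$, and equal to one precisely when $\lambda>2$. Two polynomial-time pooling algorithms achieve the optimal dependence on the dimension in finite samples.

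## 1. Introduction

In the feature-based newsvendor problem, a decision maker observes a context, such as the weather or the hour, and then chooses an inventory level. The best choice is a conditional quantile of demand, and the model used to predict it is often wrong. Cao (2024) proposes to keep the model and add a conformal quantile of its residuals at nearby contexts. The accuracy of this correction is controlled by a *gap function*, which measures how fast the bias changes, and by a *margin condition* on the noise. In the reported experiments, the correction lowers the cost of all four predictors tested.

Two questions remain. First, how much can calibration *raise* the cost? The gap function is unknown in practice, so a firm would like a bound that does not involve it. Second, is the possible harm a defect of one algorithm, or does it come with the accuracy guarantee itself?

The answer to the first question is geometric. A small group of contexts at which the model is wrong can be close to many other groups that are far from one another. Each of those groups borrows the same residuals and inherits a correction that it does not need. The number of such groups is a kissing number.

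For the second question, we let a method look $\lambda$ times as far as the pooling radius and charge it the gap over that distance. We call $\lambda$ the *stretch*. With a larger stretch, the groups around a common neighbor can see each other and pool their own data. We determine exactly how much protection this buys.

### 1.1. Our Contributions

Let $\tau_\lambda$ be the largest number of unit vectors at mutual distances at least $\lambda$, and let $\tau_*=\max_{\lambda>1}\tau_\lambda$.

(I) *Worst case of ball pooling*: Calibration on a ball multiplies the expected cost by at most $\tau_*+1$, however the radius is selected. The constant is sharp (Theorem 1).

(II) *Exact price of accuracy*: Among all methods accurate at stretch $\lambda$, the best limiting cost ratio for a fixed radius is $\tau_\lambda+1$ when $\lambda\le2$, and $1$ when $\lambda>2$ (Theorem 2). The lower bound covers randomized methods and methods that validate their correction before applying it. Exponential growth in the dimension persists under much weaker notions of accuracy (Proposition 1).

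(III) *Algorithms*: A greedy matching rule comes within an additive constant of the optimum (Theorem 3). A load-balanced nearest-neighbor rule has the optimal order (Theorem 4). The constants depend only on the critical ratio.

## 2. Literature Review

*Data-driven Newsvendor.* Ban and Rudin (2019) and Bertsimas and Kallus (2020) study policies that weight past demands by similarity of contexts. Besbes and Mouchtaki (2023) find the exact relative regret of sample average approximation without features. Besbes et al. (2023) find the exact regret of weighted policies on fixed contexts, assuming that close contexts have close demand laws. Like these last two papers, we decompose the loss by demand level. Our cost bounds assume no similarity between contexts, and our benchmark is the uncalibrated predictor.

*Conformal Prediction and Residual Correction.* Guan (2023) and Hore and Barber (2025) show how to localize conformal prediction while keeping marginal coverage. Min et al. (2026) and Conrad et al. (2026) give conditional guarantees under smoothness. These results concern coverage and interval length. Zhou (2026) protects a black-box regression by discarding a correction that fails on held-out data. Our lower bound shows what a safeguard of this kind must give up in the newsvendor problem.

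*Geometry of Neighborhoods.* Bounds on how often one point serves as a neighbor go back to Stone (1977), and Miller et al. (1997) express them through kissing numbers. The closest mathematical work is Aldaz (2018), who shows that $\tau_*$ is the best weak-type constant of the centered maximal operator over all measures. Our covering lemma is the classical Besicovitch selection (see also Füredi and Loeb 1994), and the upper bound in Theorem 1 is a short adaptation of that argument. These works analyze a given neighborhood system, whereas Theorem 2 optimizes over all procedures.

Our lower bound uses the idea that tail guarantees force robustness to contamination; compare He et al. (1990). Overused neighbors are known as hubs (Radovanović et al. 2010). To control them, we borrow degree-constrained matching (Jebara et al. 2009) and load balancing along alternating paths (Harvey et al. 2006).

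## 3. Model

This section defines the cost ratio and the accuracy guarantee. All proofs are in the appendices.

### 3.1. Problem Setup

Contexts lie in a subset $\mathcal X$ of $\mathbb R^d$, equipped with any norm. We condition on the training data, so the predictor $\hat q$ is fixed. The pairs $(X_i,Y_i)$, $0\le i\le n$, are i.i.d. Index $0$ is the new observation, and the others form the calibration set. Write $s_i=Y_i-\hat q(X_i)$ for the scores and $\mathbf X=(X_0,\dots,X_n)$.

Let $\alpha\in(0,1)$ be the critical ratio and $\beta=1-\alpha$. To avoid rounding, we take $\alpha$ rational and consider target pool sizes $m$ for which $\alpha(m+1)$ is an integer.

A *calibration rule* computes a correction $Q$ from the calibration set, $X_0$, and independent randomization. The firm orders $\hat q(X_0)+Q$ and pays
$$\ell(Q,s_0)=\beta(Q-s_0)^++\alpha(s_0-Q)^+ .$$
The *cost ratio* of the rule is
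$$\mathrm{CR}(Q)=\sup\frac{\mathbb E\,\ell(Q,s_0)}{\mathbb E\,\ell(0,s_0)},$$
where the supremum is over all sample sizes and all laws with a positive, finite denominator.

We consider two choices of pooling radius $\rho$. A *fixed radius* is a positive constant. The *nearest-neighbor radius* is the distance from $X_0$ to its $m$th nearest calibration context, in which case we require $n\ge m$.

### 3.2. Preliminary: Local Accuracy

Let $F_x$ be the conditional distribution function of the score. The ideal correction is $b(x)=\inf\{t:F_x(t)\ge\alpha\}$. The gap function is
$$\kappa(r)=\sup\{|b(x)-b(x')|:\ x,x'\in\mathcal X,\ \|x-x'\|<r\},\qquad \kappa(0)=0 .$$
Put $\mathrm{kl}(\alpha,p)=\alpha\log\frac\alpha p+\beta\log\frac\beta{1-p}$.

**Definition 1 (Accuracy).** Fix $m$ and $\lambda>1$. A rule is *accurate at stretch $\lambda$ with constant $C$* if the following holds for every sample size and law. Suppose that $\Delta>0$ and $0<p_-<\alpha<p_+<1$ satisfy
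$$F_x(b(x)-\Delta)\le p_-,\qquad F_x(b(x)+\Delta)\ge p_+\qquad\text{for all }x\in\mathcal X .$$
Then, whenever the closed ball of radius $\rho$ around $X_0$ contains at least $m$ calibration contexts,
$$\begin{aligned}
\mathbb P\big(Q\le b(X_0)-\kappa(\lambda\rho)-\Delta\mid\mathbf X\big)&\le Ce^{-m\,\mathrm{kl}(\alpha,p_-)},\\
\mathbb P\big(Q> b(X_0)+\kappa(\lambda\rho)+\Delta\mid\mathbf X\big)&\le Ce^{-m\,\mathrm{kl}(\alpha,p_+)} .
\end{aligned}\tag{1}$$

This is the Chernoff bound enjoyed by a quantile of $m$ nearby scores. It also yields a service-level guarantee. Suppose, as in Cao's margin condition, that $F_x(b(x)\pm\Delta)$ differs from $\alpha$ by between $\underline h(\Delta)$ and $\bar h(\Delta)$ for all $\Delta>0$. Since $s_0$ and $Q$ are independent given $\mathbf X$, (1) and Pinsker's inequality give
$$\big|\mathbb P(s_0\le Q\mid\mathbf X)-\alpha\big|\le\bar h\big(\Delta+\kappa(\lambda\rho)\big)+Ce^{-2m\underline h(\Delta)^2}.\tag{2}$$
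With $C=1$, this has the form of Theorem 3 of Cao (2024) for a pool of $m$ points. That theorem evaluates the gap at the diameter of the ball, which corresponds to stretch two.

## 4. The Price of Local Calibration

We first analyze pooling on a ball and then turn to arbitrary rules.

### 4.1. Ball Pooling

Let $s_{(1)}\le\dots\le s_{(N)}$ be the calibration scores in a closed ball around $X_0$, with $s_{(0)}=-\infty$ and $s_{(N+1)}=\infty$. The *ball rule* returns the point nearest to zero in
$$\big[s_{(\lfloor\alpha(N+1)\rfloor)},\ s_{(\lceil\alpha(N+1)\rceil)}\big].\tag{3}$$
When $\alpha(N+1)$ is an integer, this is the conformal correction of Cao (2024). Otherwise, rounding toward zero prevents infinite orders from small pools.

**Example 1 (Harmful Calibration).** Take $\alpha=1/2$ and radius one. The contexts $-2,-1,0,1,2$ occur in proportions $3:49:49:49:3$ and have scores $1,0,1,0,1$. In every ball, the majority score differs from the score at the center. With abundant data, calibration is therefore wrong everywhere, and it multiplies the cost by $153/55$. ♣

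**Theorem 1 (Worst Case of Ball Pooling).**

(I) *For any way of choosing the radius from $X_0$ and the calibration data, the ball rule has $\mathrm{CR}\le\tau_*+1$.*

(II) *With a fixed or nearest-neighbor radius, the ball rule is accurate at every stretch $\lambda>1$ with constant $e$. Its cost ratio equals $\tau_*+1$ in the first case and tends to $\tau_*+1$ as $m\to\infty$ in the second.*

Part (I) covers a radius chosen by cross-validation. In Euclidean dimensions one, two and three, the strict kissing number $\tau_*$ is $2$, $5$ and $12$ (see Aldaz 2018). The worst-case ratios are thus $3$, $6$ and $13$.

### 4.2. An Optimal Algorithm

Any value between the quantiles of two large nearby pools is accurate. The next algorithm uses this freedom to choose the value that best fits the data closest to the new context.

Fix $\rho>0$ and $\lambda>1$. For small $\epsilon>0$, put
$$r=\rho+2\epsilon,\qquad \lambda'=(\lambda\rho-2\epsilon)/r.$$
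Choose $\epsilon$ so that $\lambda'>1$, $\tau_{\lambda'}=\tau_\lambda$, and $\lambda'>2$ if $\lambda>2$. This is possible because compactness of the sphere makes $\tau_\lambda$ left-continuous in $\lambda$.

Take a cubic grid fine enough that rounding to it moves no point by more than $\epsilon$. For a grid site $u$, let $B(u)$ be the set of sites within distance $r$, and let $R(u)$ be the set at distance less than $\lambda'r$. The number $K=|R(u)|$ does not depend on $u$.

**Algorithm 1 (Grid Calibration).**

1. Round all contexts to the grid. Let $u$ be the site of $X_0$.
2. For a set $D$ of sites, let $N(D)$ be its number of calibration points. Let $q(D)$ be their $\lceil\alpha N(D)\rceil$th smallest score, or $0$ if $N(D)=0$.
3. Put $\mathcal D_u=\{D\subseteq R(u):N(D)\ge m\}$. Let $I_u$ be the smallest interval that contains $q(D)$ for all $D\in\mathcal D_u$, and that also contains $0$ if $N(B(u))<m$.
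4. Return the point $Q_u$ of $I_u$ nearest to $q(\{u\})$.

### 4.3. Statistical Guarantees

For a fixed radius, define the *price of accuracy* $\Pi(\lambda)$ as the infimum of $\limsup_{m\to\infty}\mathrm{CR}(Q^{(m)})$. The infimum is over all sequences of rules accurate at stretch $\lambda$ with a constant independent of $m$.

**Theorem 2 (Exact Price of Accuracy).** *For every norm on $\mathbb R^d$,*
$$\Pi(\lambda)=\begin{cases}\tau_\lambda+1,&1<\lambda\le2,\\ 1,&\lambda>2 .\end{cases}\tag{4}$$
*More precisely:*

(I) *For $1<\lambda\le2$, every such sequence has $\liminf_m\mathrm{CR}(Q^{(m)})\ge\tau_\lambda+1$. This also holds for the nearest-neighbor radius.*

(II) *Algorithm 1 is accurate at stretch $\lambda$ with constant $2^K$. For $m\ge2/\min(\alpha,\beta)$, its cost ratio exceeds the right side of (4) by at most $2K/(\alpha\beta\sqrt m)$.*

The price does not depend on the critical ratio. Since $\tau_2\ge2$, it is at least three up to stretch two. Beyond two, accuracy is compatible with asymptotically never doing worse than the base predictor.

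**Corollary 1 (Euclidean Features).** *For the Euclidean norm:*

| Stretch | Price $\Pi(\lambda)$ |
|---|---|
| $1<\lambda<\sqrt2$ | at least $1+\exp\big(d(2-\lambda^2)^2/8\big)$ |
| $\lambda=\sqrt2$ | $2d+1$ |
| $\sqrt2<\lambda\le2$ | $1+\min\{d+1,\lfloor\lambda^2/(\lambda^2-2)\rfloor\}$ |
| $\lambda>2$ | $1$ |

The norm matters. For the maximum norm, the vertices of the cube show that $\Pi(\lambda)\ge2^d+1$ all the way up to $\lambda=2$.

The exact constant in Theorem 2 uses the Chernoff exponent in (1). The dependence on $\tau_\lambda$ needs much less.

**Proposition 1 (Weaker Guarantees).** *Let $\lambda>1$, and use either choice of radius.*

(I) *Suppose that (1) holds with $2(\alpha-p_\pm)^2$ in place of $\mathrm{kl}(\alpha,p_\pm)$, and with $C$ independent of $m$. Then*
$$\liminf_m\mathrm{CR}(Q^{(m)})\ge\frac{\alpha\beta\,\tau_\lambda}{2\log(2/\alpha)} .$$

(II) *Suppose only that, whenever the score is a deterministic function of the context and the ball contains at least $m$ calibration contexts,*
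$$\mathbb P\big(|Q-b(X_0)|\le\kappa(\lambda\rho)\mid\mathbf X\big)\ge1/2 .$$
*Then $\mathrm{CR}(Q)\ge\tau_\lambda/(16m)$.*

## 5. Locality vs. Safety in Finite Samples

Algorithm 1 identifies the optimum, but $K$ grows at least exponentially with $d$. This section gives two rules with $C=1$ and no large-sample requirement. Both return the usual conformal quantile of $m$ scores, namely the $\alpha(m+1)$th smallest. Only the choice of pool changes.

Both rules first list the $n+1$ contexts in uniformly random order and resolve all arbitrary choices by that order. Context $i$ has a radius $\rho_i$, which is either the fixed radius or the distance to its $m$th nearest other context. Its *ball* and its *reach* are
$$B_i=\{j:\|X_j-X_i\|\le\rho_i\},\qquad R_i=B_i\cup\{j:\|X_j-X_i\|<\lambda\rho_i\}.$$

### 5.1. Fixed Radius

The first rule lets contexts exchange data on equal terms before any of them borrows data.

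**Algorithm 2 (Reciprocal Pooling).**

1. Scan the pairs of contexts within reach of each other. Link a pair if both members have fewer than $m$ links.
2. For each $i$ with $|B_i|\ge m+1$, form a pool from its linked contexts. Complete it to size $m$ by borrowing from $B_i\setminus\{i\}$.
3. Return the conformal quantile of the new context's pool, or $0$ if it has no pool.

**Theorem 3.** *Algorithm 2 is accurate at stretch $\lambda$ with constant $1$, and*
$$\mathrm{CR}\le\tau_\lambda+1+\frac1{\min(\alpha,\beta)} .$$

A context borrows only if it is already linked to every other borrower within reach. Borrowers around a common hub therefore hear from one another, which limits how many of them the hub can mislead.

### 5.2. Nearest-Neighbor Radius

With nearest-neighbor radii, reach is no longer symmetric. We instead balance the *load* of each context, defined as the number of pools that contain it.

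**Algorithm 3 (Balanced Nearest Neighbors).**

1. Choose pools $P_i\subseteq R_i\setminus\{i\}$ of size $m$ that minimize the sum of squared loads. This is a minimum-cost flow problem with convex costs.
2. Return the conformal quantile of the new context's pool.

**Theorem 4.** *In Algorithm 3, every load is at most $(\tau_\lambda+1)m$. The rule is accurate at stretch $\lambda$ with constant $1$, and*
$$\mathrm{CR}\le1+\frac{\tau_\lambda+1}{\min(\alpha,\beta)} .$$

For $\lambda\le2$, Theorem 2(I) shows that Algorithm 2 is asymptotically optimal up to its last additive term. It also shows that Algorithm 3 is optimal up to a factor depending only on $\alpha$.

## 6. Implications

Consider ten Euclidean features and $\alpha=1/2$, one of the settings simulated by Cao (2024). The following values come from the theorems; we report no experiments.

| Stretch | Price of accuracy | Bound for Algorithm 2 | Bound for Algorithm 3 |
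|---|---|---|---|
| $\sqrt2$ | 21 | 23 | 43 |
| $1.5$ | 10 | 12 | 21 |
| $1.75$ | 3 | 5 | 7 |

For comparison, the fixed-radius ball rule has cost ratio at least $97$. To see this, identify nine coordinates with the affine plane of order three, and place entries $\pm1/\sqrt3$ on each of its twelve lines. The resulting $96$ unit vectors have mutual distances at least $\sqrt{4/3}$.

The last row of the table holds in every dimension, and both algorithms then satisfy (2) with a stretch below two. Thus the form of guarantee stated by Cao (2024) can be kept, for pools of $m$ points, while the worst-case harm falls from exponential to constant.

## 7. Concluding Remarks

A guarantee at every context obliges a rule to trust nearby data, and many contexts may be obliged to trust the same data. We have computed the resulting worst-case cost and shown how a modest stretch of the radius reduces it. The worst-case laws are adversarial, so the results do not contradict the empirical gains from calibration.

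Several questions remain. For the nearest-neighbor radius, we determine the price only up to a factor depending on $\alpha$. For $\lambda$ slightly above two, we do not know whether the ratio can approach one at a rate independent of the dimension. It would also be useful to find the corresponding price when cost is replaced by regret.

## Appendix A. Three Lemmas

**Lemma 1 (Accuracy of a Pool).** *Suppose that a pool of $N\ge m$ calibration points is chosen without using the scores. Suppose also that each pooled context equals $X_0$ or lies at distance less than $\lambda\rho$ from it. Then $s_{(\lceil\alpha N\rceil)}$ satisfies (1) with $C=1$, and any point of (3) satisfies (1) with $C=e$.*

*Proof.* Condition on the contexts and the pool. Let $Z$ count the pooled scores that are at most $b(X_0)-\kappa(\lambda\rho)-\Delta$. It is a sum of independent indicators with means at most $p=p_-$. Markov's inequality for $e^{\theta Z}$, with $e^\theta=\alpha(1-p)/(\beta p)$, gives
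$$\mathbb P(Z\ge\alpha v)\le e^{-v\,\mathrm{kl}(\alpha,p)}\big((1-p)/\beta\big)^{N-v}\qquad(v\ge0).$$
Taking $v=N$ proves the lower-tail bound for $s_{(\lceil\alpha N\rceil)}$.

For (3), take $\alpha v=\lfloor\alpha(N+1)\rfloor$. Then $v\ge m$ and $N-v<\beta/\alpha$, so the last factor is at most $\beta^{-\beta/\alpha}\le e$.

An upper-tail failure requires at least $\beta N$, respectively $\lfloor\beta(N+1)\rfloor$, scores above the upper threshold. The same calculation applies with $(\beta,1-p_+)$ in place of $(\alpha,p_-)$. ∎

Since $\lceil\alpha m\rceil=\alpha(m+1)$, Lemma 1 proves the accuracy claims in Theorems 1, 3 and 4.

**Lemma 2 (Covering).** *Let $\lambda>1$, and take finitely many points $x_i$ with radii $\rho_i\ge0$. There is a set $J$ of indices with two properties.*

(I) *Every $i$ has some $c\in J$ with $x_i=x_c$ or $\|x_i-x_c\|<\lambda\rho_c$.*

(II) *No point lies in more than $\tau_\lambda$ of the closed balls with centers $x_c$ and radii $\rho_c$, $c\in J$.*

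*Proof.* Repeatedly select a remaining index of largest radius, and delete all indices that it covers in the sense of (I). Two selected centers are distinct and satisfy $\|x_c-x_{c'}\|\ge\lambda\max(\rho_c,\rho_{c'})$. In particular, neither lies in the other's ball.

Translate a point common to several selected balls to the origin. Any two of their centers, say $x$ and $z$ with $a=\|x\|\ge a'=\|z\|>0$, satisfy
$$\Big\|\frac xa-\frac z{a'}\Big\|\ge\frac{\|x-z\|-(a-a')}{a'}\ge\frac{(\lambda-1)a+a'}{a'}\ge\lambda .$$
Hence there are at most $\tau_\lambda$ such centers. ∎

Integrating the derivative of the loss gives
$$\ell(q,s)-\ell(0,s)=\int_0^\infty\mathbf 1\{q>t\}\big(\beta-\mathbf 1\{s>t\}\big)dt+\int_0^\infty\mathbf 1\{-q>t\}\big(\alpha-\mathbf 1\{-s>t\}\big)dt.\tag{5}$$
The *mirror image* of a statement is obtained by negating scores and corrections and exchanging $\alpha$ with $\beta$. This operation exchanges the two integrals.

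**Lemma 3 (Counting).** *Let $Q_0,\dots,Q_n$ be corrections such that $(Q_I,s_I)$ has the law of $(Q,s_0)$ for an independent uniform index $I$. For $t\ge0$, put*
$$O=\{i:s_i>t\},\qquad A=\{i:s_i\le t<Q_i\}.$$
*If $\beta|A|\le L\alpha|O|$ and its mirror image always hold, then $\mathbb E\,\ell(Q,s_0)\le(1+L)\,\mathbb E\,\ell(0,s_0)$.*

*Proof.* Sum (5) over $i$. The first integrand is at most $\beta|A|$, so the first integral is at most $L\alpha\sum_is_i^+$. The second is at most $L\beta\sum_i(-s_i)^+$. Together these bounds equal $L\sum_i\ell(0,s_i)$. Take expectations. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 1

Let $Q_i$ be the output when observation $i$ is treated as new and the others as calibration data. Let $B_i$ contain the indices in the ball used, including $i$.

If $i\in A$, then $Q_i>t\ge0$, so the left endpoint of (3) exceeds $t$. At most $\alpha|B_i|-1$ of the pooled scores are therefore at most $t$. Counting $i$ itself gives $|B_i\setminus O|\le\alpha|B_i|$, that is,
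$$\beta|B_i\setminus O|\le\alpha|B_i\cap O| .$$

Apply Lemma 2 to $A$, with $\lambda$ so close to one that the stretched balls contain no additional sample points. The selected balls cover $A$ and overlap at most $\tau_*$ times. Hence
$$\beta|A|\le\sum_{c\in J}\beta|B_c\setminus O|\le\alpha\sum_{c\in J}|B_c\cap O|\le\tau_*\alpha|O| .$$
The rule is invariant under mirroring, so Lemma 3 proves (I). Part (II) follows from (I), Lemma 1, and Theorem 2(I) with $\lambda$ close to one. ∎

### B.2. Proof of Theorem 2(I)

*The law.* By scaling, take a fixed radius to be one. Write $\tau=\tau_\lambda\ge2$, and choose unit vectors $v_1,\dots,v_\tau$ at mutual distances at least $\lambda$. Fix $0<\epsilon\le\min(\alpha,\beta)/4$. Under the law $P$, contexts have probabilities proportional to the following weights, and scores are deterministic.

| Context | Weight | Score |
|---|---|---|
| $0$ | $\beta-\epsilon$ | $1$ |
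| each $v_j$ | $\alpha-\epsilon$ | $0$ |
| each $2v_j$ | $3\epsilon$ | $1$ |

Let $Z$ be the total weight and $n=\lceil Zm\rceil$. Let $E$ be the event that every context's calibration count is within $\epsilon m/3$ of $m$ times its weight. Then $\mathbb P(E)\to1$.

On $E$, each $v_j$ has at most $(\alpha-\epsilon/2)m$ calibration points, and $0$ has at most $(\beta-\epsilon/2)m$. The unit ball around $v_j$ contains $0$, $v_j$ and $2v_j$, and so holds at least $m$ points. The unit ball around $0$ contains $0$, $v_1$ and $v_2$, and so holds at least $(1+\alpha-4\epsilon)m\ge m$ points. Distinct contexts are at distance at least one. Thus the nearest-neighbor radius also equals one at $0$ and at each $v_j$.

Choose $0<p<\min(\alpha,\beta)$ with $2p^{\epsilon/2}<1$. Since $\alpha^{-\alpha}\beta^{-\beta}\le2$,
$$e^{-\mathrm{kl}(\alpha,p)}\le2p^\alpha,\qquad e^{-\mathrm{kl}(\alpha,1-p)}\le2p^\beta .$$
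In the next two steps, we condition on $\mathbf X$ and assume $E$.

*The rule must correct at $v_j$.* Let $X_0=v_j$. Define $P_j$ by changing only the score at $v_j$: it is $2$ with probability $1-p$ and $0$ with probability $p$.

Under $P_j$, we have $b(v_j)=2$, and $b$ differs by more than one only between $v_j$ and another $v_i$. These points are at distance at least $\lambda$, so $\kappa(\lambda)\le1$. The margin conditions hold with $\Delta=\epsilon$, $p_-=p$ and $p_+=1-p$. Accuracy gives
$$P_j(Q\le1-\epsilon\mid\mathbf X)\le C(2p^\alpha)^m .$$
With $P_j$-probability at least $p^{(\alpha-\epsilon/2)m}$, all calibration scores equal their values under $P$. Therefore
$$P(Q\le1-\epsilon\mid\mathbf X)\le C(2p^{\epsilon/2})^m\to0 .$$

*The rule cannot correct at $0$.* Let $X_0=0$. Define $P_0$ by changing only the score at $0$: it is $-1$ with probability $1-p$ and $1$ with probability $p$.

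Now $b(0)=-1$, and $b$ differs by more than one only between $0$ and a point $2v_j$. Their distance is $2\ge\lambda$, so again $\kappa(\lambda)\le1$. The same margin conditions hold, and accuracy gives $P_0(Q>\epsilon\mid\mathbf X)\le C(2p^\beta)^m$. The calibration scores agree with those under $P$ with probability at least $p^{(\beta-\epsilon/2)m}$. Hence
$$P(Q>\epsilon\mid\mathbf X)\le C(2p^{\epsilon/2})^m\to0 .$$

*The cost.* Counting only the losses at $0$ and at the $v_j$, we obtain
$$\liminf_m\mathrm{CR}(Q^{(m)})\ge(1-\epsilon)\,\frac{\tau\beta(\alpha-\epsilon)+\alpha(\beta-\epsilon)}{\alpha(\beta-\epsilon+3\tau\epsilon)} .$$
Let $\epsilon\downarrow0$. ∎

### B.3. Proof of Theorem 2(II)

*Accuracy.* If the ball around $X_0$ holds at least $m$ calibration points, then $N(B(u))\ge m$. The output then lies between the smallest and largest $q(D)$ with $D\in\mathcal D_u$. Every context rounded into $R(u)$ is at distance less than $\lambda'r+2\epsilon=\lambda\rho$ from $X_0$. Lemma 1 and a union bound over at most $2^K$ sets give (1).

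*Cost on the calibration set.* Put $L=\tau_\lambda$ if $\lambda\le2$, and $L=0$ otherwise. Fix $t\ge0$. Let $M(D)$ count the calibration scores above $t$ at sites of $D$, and let $M$ be their total number. Define the additive set function
$$G(D)=M(D)-\beta N(D).$$
By the definition of an empirical quantile,
$$q(D)>t\ \Rightarrow\ G(D)\ge0,\qquad q(D)\le t\ \Rightarrow\ G(D)\le0 .\tag{6}$$
The mirror image of (6) also holds. We use no other property of $q$, so it suffices to treat the first integral in (5).

Consider the finite sets
$$V=\{u:\min I_u>t\},\qquad W=\{u:\max I_u>t\},\qquad H=\{u:Q_u>t\}.$$
Step 4 gives $H=V\cup\{u\in W:q(\{u\})>t\}$. By (6), $H$ maximizes $G$ among all sets between $V$ and $W$. We claim that
$$G(H)\ge-L\alpha M.\tag{7}$$

Apply Lemma 2 to $V$, with common radius $r$ and stretch $\lambda'$. Assign each site of $V$ outside $\bigcup_{c\in J}B(c)$ to one $c\in J$ for which $R(c)$ contains it. Let $D_c$ consist of $B(c)$ and the sites assigned to $c$. These sets cover $V$ and overlap at most $\tau_\lambda$ times.

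Because $c\in V$, we have $0\notin I_c$, and so $N(B(c))\ge m$. Thus $B(c)$ and $D_c$ belong to $\mathcal D_c$, and both have quantile above $t$. In particular, $G(D_c)\ge0$, which reads $\beta(N(D_c)-M(D_c))\le\alpha M(D_c)$. Summing over $c$ gives
$$G(H)\ge G(V)\ge-\beta\big(N(V)-M(V)\big)\ge-\tau_\lambda\alpha M .$$
This proves (7) for $\lambda\le2$.

If $\lambda>2$, then $\tau_\lambda=1$ and the sets $D_c$ are disjoint. Every $u\in B(c)$ has $B(c)\subseteq R(u)$, because $\lambda'>2$. Hence $B(c)\in\mathcal D_u$ and $u\in W$. The union of the $D_c$ therefore lies between $V$ and $W$, and
$$G(H)\ge\sum_cG(D_c)\ge0 .$$
This completes the proof of (7).

*Cost at the new context.* The corrections $Q_u$ depend only on the calibration set. Writing $G(u)=G(\{u\})$, we get
$$\begin{aligned}
n\,\mathbb E\big[\mathbf 1\{Q>t\}(\beta-\mathbf 1\{s_0>t\})\big]&=-\sum_u\mathbb P(u\in H)\,\mathbb EG(u)\\
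&=-\mathbb EG(H)+\sum_u\mathrm{Cov}\big(G(u),\mathbf 1\{u\in H\}\big).
\end{aligned}\tag{8}$$
Let $\pi_u$ be the probability that a context rounds to $u$. Sites with $\pi_u=0$ contribute nothing. Let $\omega_u$ be the probability that an observation rounds into $R(u)$ and has score above $t$. Then
$$\mathrm{Var}\,G(u)\le n\pi_u,\qquad\sum_u\omega_u=K\,\mathbb P(s_0>t).$$

Write $M_u=M(R(u))$ and $N_u=N(\{u\})$, and suppose that $u\in H$. Since $u\in W$, (6) gives $M_u\ge\beta m\ge2$. We also have $M_u\ge\beta N_u$: apply (6) to $R(u)$ if $u\in V$, and to $\{u\}$ otherwise. Consequently,
$$M_u(M_u-1)\ge\tfrac12\beta^2m\max(m,N_u)\ge\tfrac14\beta^2m(N_u+1)\qquad\text{on }\{u\in H\}.$$

Expand $M_u(M_u-1)$ over ordered pairs of observations. For each pair, bound $N_u$ from below by the count among the other $n-2$ observations. Since $\mathbb E[1/(1+\mathrm{Bin}(n-2,\pi_u))]\le1/((n-1)\pi_u)$,
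$$\mathbb P(u\in H)\le\frac4{\beta^2m}\,\mathbb E\frac{M_u(M_u-1)}{N_u+1}\le\frac{4n\omega_u^2}{\beta^2m\pi_u}.$$
By Cauchy–Schwarz, the covariance at $u$ in (8) is at most $2n\omega_u/(\beta\sqrt m)$. Combining this with (7) gives
$$\mathbb E\big[\mathbf 1\{Q>t\}(\beta-\mathbf 1\{s_0>t\})\big]\le\Big(L+\frac{2K}{\alpha\beta\sqrt m}\Big)\alpha\,\mathbb P(s_0>t).$$
Integrate over $t$ and add the mirror image to obtain (II).

Finally, every rule has $\mathrm{CR}\ge1$, because the base predictor may already be optimal. Parts (I) and (II) therefore prove (4). ∎

### B.4. Proof of Corollary 1

Let $\lambda<\sqrt2$ and $\gamma=1-\lambda^2/2$. For a maximal $\lambda$-separated set of unit vectors $v$, the caps $\{x:\langle x,v\rangle>\gamma\}$ cover the sphere. Each has normalized measure at most $e^{-d\gamma^2/2}$ (Ball 1997, Lemma 2.2). Thus $\tau_\lambda\ge e^{d\gamma^2/2}$.

Rankin (1955) shows that at most $2d$ unit vectors have mutual distances at least $\sqrt2$, and that at most $d+1$ have mutual distances above $\sqrt2$. The vectors $\pm e_i$ attain the first bound. Moreover, $\|\sum_iv_i\|^2\ge0$ shows that $N\ge2$ unit vectors have minimum squared distance at most $2N/(N-1)$. A regular simplex attains this value when $N\le d+1$. These facts give the remaining entries. ∎

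### B.5. Proof of Proposition 1

Use the vectors $v_j$ and the laws $P_j$ of Section B.2, without the contexts $2v_j$.

(I) Give $0$ weight $1+\epsilon$, and give each $v_j$ a positive weight $\gamma<\gamma_0:=\alpha^2/(2\log(2/\alpha))<1$. Let $n$ be $m$ times the total weight, rounded up, and fix $\gamma'\in(\gamma,\gamma_0)$. With probability tending to one, $0$ has at least $m$ points and each $v_j$ has at most $\gamma'm$.

For $X_0=v_j$, comparison with $P_j$ at $p=\alpha/2$ gives
$$P(Q\le1-\epsilon\mid\mathbf X)\le C(2/\alpha)^{\gamma'm}e^{-m\alpha^2/2}\to0 .$$
The limiting ratio is at least $(1-\epsilon)\tau_\lambda\beta\gamma/(\alpha(1+\epsilon))$. Let $\gamma\uparrow\gamma_0$ and $\epsilon\downarrow0$.

(II) By mirroring, assume $\beta\ge\alpha$. Take $n=m+\tau_\lambda$. Give $0$ probability $m/n$ and each $v_j$ probability $1/n$.

With probability $(1-1/n)^n\ge1/4$, no calibration point falls at $v_j$. Given this event, the count at $0$ stochastically dominates $\mathrm{Bin}(n,m/n)$. A binomial law with integer mean has that mean as a median (Kaas and Buhrman 1980), so this count is at least $m$ with probability at least $1/2$.

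On these two events, with $X_0=v_j$, the data are the same as under the deterministic law that assigns score $2$ to $v_j$. That law has $\kappa(\lambda)\le1$, so $Q\ge1$ with probability at least $1/2$. The calibrated cost is thus at least $\tau_\lambda\beta/(16n)$, while the base cost is $\alpha m/n$. ∎

## Appendix C. Proofs for Section 5

After the random reordering, the listed observations are i.i.d., and the position of the new one is uniform and independent of them. Lemma 3 therefore applies, with $Q_i$ the correction that the algorithm assigns to position $i$. Both rules are invariant under mirroring.

Put $k=m+1$. If $i\in A$, then $i$ has a pool, and its $\alpha k$th smallest score exceeds $t$. Hence
$$\text{the pool of }i\text{ has at most }\alpha k-1\text{ members outside }O\text{ and at least }\beta k\text{ in }O.\tag{9}$$

### C.1. Proof of Theorem 3

Let $U$ be the set of members of $A$ that end with fewer than $m$ links. Any two members of $U$ within reach of each other were linked when their pair was scanned. By (9), it follows that $|R_c\cap U|\le\alpha k$ for every $c\in U$.

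Fix $y\in O$. Any member of $A$ that borrows $y$ belongs to $U_y=\{i\in U:y\in B_i\}$. Apply Lemma 2 to $U_y$. All the selected balls contain $X_y$, so there are at most $\tau_\lambda$ of them. Their reaches cover $U_y$, and therefore $|U_y|\le\tau_\lambda\alpha k$.

The index $y$ also has at most $m$ links. Counting the pairs $(i,y)\in A\times O$ with $y$ in the pool of $i$ gives
$$\beta k|A|\le(m+\tau_\lambda\alpha k)|O| .$$
Thus $\beta|A|\le(\tau_\lambda+1/\alpha)\,\alpha|O|$. The mirror image has $1/\beta$ in place of $1/\alpha$, and Lemma 3 completes the proof. ∎

### C.2. Proof of Theorem 4

Feasible pools exist because $B_i\subseteq R_i$ and $|B_i|\ge k$. Put $\Lambda=(\tau_\lambda+1)m$, and suppose that some $z$ has load above $\Lambda$.

Draw an arc $y\to y'$ whenever some $i$ has $y\in P_i$ and $y'\in R_i\setminus(P_i\cup\{i\})$. Let $T$ be the set of indices reachable from $z$, including $z$. Making the replacements along a simple path from $z$ moves one unit of load from $z$ to the end of the path. If that endpoint had load below $\Lambda$, the sum of squared loads would decrease. So every member of $T$ has load at least $\Lambda$, and the total load on $T$ exceeds $\Lambda|T|$.

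Let $U=\{i\notin T:P_i\cap T\ne\varnothing\}$. No arc leaves $T$, so every $i\in U$ satisfies
$$R_i\setminus T=\{i\}\cup(P_i\setminus T).$$
It follows that $|R_i\setminus T|=k-|P_i\cap T|\le m$. Since $B_i\subseteq R_i$ and $|B_i|\ge k$, we also have $|B_i\cap T|\ge|P_i\cap T|$.

For $y\in T$, put $U_y=\{i\in U:y\in B_i\}$. By Lemma 2, this set is covered by the reaches of at most $\tau_\lambda$ of its members. It is disjoint from $T$, so $|U_y|\le\tau_\lambda m$. The total load on $T$ is therefore at most
$$m|T|+\sum_{i\in U}|B_i\cap T|=m|T|+\sum_{y\in T}|U_y|\le\Lambda|T| ,$$
a contradiction.

All loads are thus at most $\Lambda$. By (9), $\beta k|A|\le\Lambda|O|$, and hence $\beta|A|\le(\tau_\lambda+1)|O|$. Lemma 3, with $L=(\tau_\lambda+1)/\min(\alpha,\beta)$, gives the stated ratio. ∎
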